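# A short proof of the large deviations principle for the empirical quantile function

Claude

*Autonomous unpublished manuscript*

**Summary:** Boistard obtained large deviations for L-statistics from a Large Deviations Principle (LDP) in $L_2(0,1)$ for the empirical quantile function of an i.i.d. real sample. This LDP holds when the square of an observation has all its exponential moments. We give a short proof of it which uses neither Sanov's theorem nor any other theorem of large deviations theory. The level sets of the Kullback information are written as intersections of closed sets, one of which is compact, and the upper bound then follows from Markov's inequality. The lower bound is the usual change of measure. Both tail conditions and both rate functions of the original statement are covered.

*A.M.S. subject classification:* Primary: 60F10, secondary: 62G30.
*Key words and phrases:* Large deviations, quantile function, Kullback information, L-statistics.

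## 1 Introduction

Let $(X_i)_{i\ge1}$ be i.i.d. real random variables with distribution function $F$, and let $X_{(1)}\le\dots\le X_{(n)}$ be the first $n$ of them in increasing order. The L-statistic with weight function $a$ is

$$A_n=\sum_{i=1}^nX_{(i)}\int_{(i-1)/n}^{i/n}a(t)\,dt=\int_0^1a(t)F_n^{-1}(t)\,dt, \tag{1.1}$$

where the empirical quantile function $F_n^{-1}$ equals $X_{(i)}$ on $(\frac{i-1}n,\frac in]$. Trimmed means and Gini's mean difference are, up to small corrections, of this form.

Large deviations of $A_n$ on half-lines were studied by Groeneboom, Oosterhoff and Ruymgaart [9] and by Groeneboom and Shorack [10]. The rates are expressed through the Kullback information

$$K(G,F)=\begin{cases}\int\log\frac{dG}{dF}\,dG&\text{if }G\ll F,\\+\infty&\text{otherwise.}\end{cases}$$

Boistard [2] treated all weights $a\in L_2(0,1)$ at once. Her main theorem ([2], Theorem 2.1) is an LDP for $F_n^{-1}$ in $L_2(0,1)$, under either of two tail conditions. Equivalently, it is an LDP for the empirical measure in the $L_2$-Wasserstein distance. Under the first condition, her proof combines Sanov's theorem, exponential tightness and the extraction of subsequences which satisfy an LDP. Under the second, it adds the theorem on exponentially good approximations, which gives the rate function as a limit over truncations.

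Wang, Wang and Wu [14] later showed, on any Polish space, that the second condition is necessary and sufficient for Sanov's theorem to hold in this distance. In particular, the rate function is known to be $K$ in both cases. Related extensions of Sanov's theorem are due to Schied [12] and to Eichelsbacher and Schmock [7]. The shortest derivation of Boistard's theorem known to us reduces the second condition to the first, checks exponential tightness, and applies the inverse contraction principle ([5], Corollary 4.2.6) to Sanov's theorem. Most of the work is then inside Sanov's theorem; see [5], Section 6.2, or the proofs by discretization of Csiszár [3] and Baldasso et al. [1].

We show that the whole statement can be proved directly. We keep the tail estimate which the above derivation also needs (Lemma 2.6), and we replace both Sanov's theorem and the inverse contraction principle by a few lines of measure theory. The point is to compute $K$ with test functions which are only lower semicontinuous, and which may be unbounded or infinite. This has two advantages. First, the variational formula for $K$ becomes a direct consequence of the outer regularity of $F$, with no approximation by continuous functions. Second, the function which controls the tails is itself a test function. As a result, one argument gives both the goodness of the rate function and the upper bound for all closed sets. There is no intermediate LDP, no second topology and no discretization of the sample.

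The ingredients are classical, and our contribution is the way they are combined. Lemma 2.5 is a variant of the formula of Donsker and Varadhan [6] (see [5], Lemma 6.2.13), which we prove with the construction of the Vitali–Carathéodory theorem ([11], Theorem 2.25). Bounding a probability by finitely many Markov inequalities is a standard device; see de Acosta [4] and [5], Theorem 4.5.3. The lower bound is the standard change of measure, and a bound of this kind in the Wasserstein distance appears in Gozlan [8]. The other results of [2], in particular those on the exponential distribution, are not considered here.

Section 2 contains the theorem, its consequence for L-statistics, an example and the proofs. The definitions and the textbook facts that we use are gathered in an appendix.

We end with some notation. A distribution function $G$ is identified with its probability measure, and $G^{-1}(t)=\inf\{x:G(x)\ge t\}$. For every Borel function $g\ge0$,

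$$\int_0^1g(G^{-1}(t))\,dt=\int g\,dG. \tag{1.2}$$

The square integrable quantile functions form the set $\mathcal M_2(\mathbb R)$, which carries the norm distance of $L_2(0,1)$. It is a closed subset of $L_2(0,1)$, hence complete, since monotonicity is preserved by a.e. limits. For $T>0$ we put $\tau_T(x)=\max(-T,\min(x,T))$. The image of $G$ by $\tau_T$ is denoted by $G^T$, and its quantile function is $\tau_T\circ G^{-1}$. We abbreviate "lower semicontinuous" as l.s.c.

## 2 LDP under exponential moments of the square

The theorem is stated in Subsection 2.1 and illustrated in Subsection 2.2. Its proof occupies Subsection 2.3.

### 2.1 The functional LDP

The two rate functions of [2] are defined on $\mathcal M_2(\mathbb R)$ by

$$I_1(G^{-1})=K(G,F),\qquad I_2(G^{-1})=\sup_{\delta>0}\ \liminf_{T\to\infty}\ \inf_{\|H^{-1}-G^{-1}\|_2<\delta}K(H,F^T).$$

**Theorem 2.1** *Suppose that one of the following conditions holds.*

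*(i) $E\big(e^{tX_1^2\varphi(X_1)}\big)<\infty$ for some $t>0$ and some Borel function $\varphi:\mathbb R\to\mathbb R$ which tends to $+\infty$ as $|x|\to\infty$.*

*(ii) $E\big(e^{\lambda X_1^2}\big)<\infty$ for every $\lambda\in\mathbb R$.*

*Then $F_n^{-1}$ satisfies an LDP in $\mathcal M_2(\mathbb R)$ with good rate function $I_1$, and $I_1=I_2$.*

This contains Theorem 2.1 of [2], where the rate function is given as $I_1$ under (i) and as $I_2$ under (ii).

**Remark 2.2** Condition (i) implies Condition (ii). Indeed, given $\lambda>0$, choose $R$ such that $t\varphi(x)\ge\lambda$ for $|x|>R$. Then

$$E\big(e^{\lambda X_1^2}\big)\le e^{\lambda R^2}+E\big(e^{tX_1^2\varphi(X_1)}\big)<\infty.$$

So only (ii) has to be considered.

As in [2], the LDP for L-statistics follows at once.

**Corollary 2.3** *Suppose that (i) or (ii) holds and that $a\in L_2(0,1)$. Then the statistic $A_n$ of (1.1) satisfies an LDP in $\mathbb R$ with good rate function*

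$$I_0(C)=\inf\Big\{K(G,F):G^{-1}\in\mathcal M_2(\mathbb R),\ \int_0^1aG^{-1}=C\Big\}.$$

**Proof:** The map $G^{-1}\mapsto\int_0^1aG^{-1}$ is continuous on $\mathcal M_2(\mathbb R)$, so Proposition 3.2 applies. □

### 2.2 An example

**Example 2.4** *Gini's mean difference.* Take $a(t)=4t-2$. Since $G^{-1}$ is nondecreasing,

$$\int_0^1aG^{-1}=2\iint_{s<t}\big(G^{-1}(t)-G^{-1}(s)\big)\,ds\,dt=\iint|x-y|\,dG(x)\,dG(y).$$

Thus $A_n=n^{-2}\sum_{i,j}|X_i-X_j|$, which is Gini's mean difference multiplied by $(n-1)/n$. Corollary 2.3 applies to it if, for instance, $P(|X_1|>x)=O(e^{-x^\beta})$ for some $\beta>2$.

### 2.3 Proofs

Let $\mathcal V(F)$ be the set of l.s.c. functions $v:\mathbb R\to[1,+\infty]$ such that $\int v\,dF<\infty$. For $v\in\mathcal V(F)$, put

$$L_v(G,F)=\int\log v\,dG-\log\int v\,dF.$$

We first observe that

$$G^{-1}\mapsto\int\log v\,dG\quad\text{is l.s.c. on }\mathcal M_2(\mathbb R). \tag{2.1}$$

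This follows from (1.2) and Fatou's lemma, because $\log v$ is nonnegative and l.s.c., and every sequence converging in $L_2(0,1)$ has a subsequence converging a.e.

**Lemma 2.5** *For any two distribution functions $F$ and $G$,*

$$K(G,F)=\sup_{v\in\mathcal V(F)}L_v(G,F).$$

**Proof:** If $G\ll F$, let $f\geq 0$ be a Borel version of $dG/dF$. Otherwise, choose a Borel set $B$ with $F(B)=0<G(B)$, and put $f=+\infty$ on $B$ and $f=1$ elsewhere. In both cases,

$$\int f\,dF=1\qquad\text{and}\qquad\int\log f\,dG=K(G,F).$$

Suppose that $K(G,F)<\infty$. Let $v\in\mathcal V(F)$ and $Z=\int v\,dF$. The inequality $\log y\le y-1$ gives

$$L_v(G,F)-K(G,F)=\int\log\frac v{Zf}\,dG\le\frac1Z\int_{\{f>0\}}v\,dF-1\le0.$$

Hence the supremum is at most $K(G,F)$.

For the converse, fix $m>0$. For each integer $k\ge1$, outer regularity provides an open set $O_k\supset\{mf>k\}$ with $F(O_k)\le F(\{mf>k\})+2^{-k}$. The function

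$$v=1+\sum_{k\ge1}1_{O_k}$$

is l.s.c. Since $\sum_{k\ge1}1_{\{y>k\}}\le y\le1+\sum_{k\ge1}1_{\{y>k\}}$ for $y\in[0,+\infty]$, we have $v\ge mf$ everywhere and $\int v\,dF\le m+2$. Therefore $v\in\mathcal V(F)$ and

$$L_v(G,F)\ge K(G,F)+\log\frac m{m+2}.$$

It remains to let $m\to\infty$. □

For $c\in\mathbb R$ and $v\in\mathcal V(F)$, define

$$S_v(c)=\{G^{-1}\in\mathcal M_2(\mathbb R):L_v(G,F)\le c\}.$$

These sets are closed, by (2.1). The tail condition is used only in the next lemma.

**Lemma 2.6** *Under (ii), there exists $w\in\mathcal V(F)$ such that $S_w(c)$ is compact for every $c\in\mathbb R$.*

**Proof:** Put

$$w(x)=1+\sum_{j\ge1}2^{-j}\,\frac{e^{jx^2}}{E\big(e^{jX_1^2}\big)}.$$

As a sum of nonnegative continuous functions, $w$ is l.s.c., and $\int w\,dF=2$. For every $j$, the function $\log w(x)-jx^2$ is bounded below. So, given $\epsilon>0$, there exists $T$ such that $x^2\le\epsilon\log w(x)$ for $|x|>T$. Every $G^{-1}\in S_w(c)$ then satisfies

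$$\|G^{-1}-\tau_T\circ G^{-1}\|_2^2\le\int_{|x|>T}x^2\,dG\le\epsilon\,(c+\log2).$$

The quantile functions bounded by $T$ form a compact subset of $L_2(0,1)$, by Helly's theorem and dominated convergence. As $\epsilon$ is arbitrary, $S_w(c)$ is totally bounded. It is also closed in a complete space, so it is compact. □

**Proof of Theorem 2.1.** By Remark 2.2, we may assume (ii).

*Goodness and upper bound.* By Lemma 2.5,

$$\{I_1\le c\}=\bigcap_{v\in\mathcal V(F)}S_v(c). \tag{2.2}$$

All the sets on the right are closed, and one of them is compact by Lemma 2.6. Hence $I_1$ is a good rate function.

Let $U\subset\mathcal M_2(\mathbb R)$ be closed and let $c<\inf_UI_1$. Then $U$ does not meet the intersection (2.2). By compactness of $S_w(c)$, there are finitely many functions $v_1=w,v_2,\dots,v_N$ in $\mathcal V(F)$ such that $U$ does not meet $S_{v_1}(c)\cap\dots\cap S_{v_N}(c)$. For each $v\in\mathcal V(F)$, independence and Markov's inequality give

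$$P\big(F_n^{-1}\notin S_v(c)\big)=P\Big(\prod_{i=1}^n\frac{v(X_i)}{E\,v(X_1)}>e^{nc}\Big)\le e^{-nc}.$$

Consequently,

$$P(F_n^{-1}\in U)\le Ne^{-nc}\qquad\text{for all }n\ge1.$$

Since $N$ does not depend on $n$, the upper bound follows by letting $n\to\infty$ and then $c\uparrow\inf_UI_1$.

*Lower bound.* Let $O\subset\mathcal M_2(\mathbb R)$ be open, and let $G^{-1}\in O$ be such that $\kappa=K(G,F)<\infty$. Put $f=dG/dF$, and denote by $P_G$ a probability under which the $X_i$ are i.i.d. with law $G$.

Under $P_G$, almost surely, $F_n^{-1}\to G^{-1}$ a.e. by the Glivenko–Cantelli theorem, and $\|F_n^{-1}\|_2^2=\frac1n\sum_{i=1}^nX_i^2\to\|G^{-1}\|_2^2$ by the law of large numbers. Fatou's lemma, applied to the nonnegative functions

$$2(F_n^{-1})^2+2(G^{-1})^2-(F_n^{-1}-G^{-1})^2,$$

then shows that $\|F_n^{-1}-G^{-1}\|_2\to0$. The law of large numbers also gives $\frac1n\sum_{i=1}^n\log f(X_i)\to\kappa$. So, for $\epsilon>0$, the events

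$$B_n=\Big\{F_n^{-1}\in O,\ \prod_{i=1}^nf(X_i)\le e^{n(\kappa+\epsilon)}\Big\}$$

satisfy $P_G(B_n)\to1$. On the other hand,

$$P_G(B_n)=E\Big(1_{B_n}\prod_{i=1}^nf(X_i)\Big)\le e^{n(\kappa+\epsilon)}P(F_n^{-1}\in O).$$

Thus $\liminf\frac1n\log P(F_n^{-1}\in O)\ge-\kappa-\epsilon$. As $\epsilon$ and $G^{-1}$ are arbitrary, the lower bound holds and the LDP is proved.

*Equality of the rate functions.* Fix $G^{-1}\in\mathcal M_2(\mathbb R)$. If $v\in\mathcal V(F^T)$, then $v\circ\tau_T\in\mathcal V(F)$ and $L_v(G^T,F^T)=L_{v\circ\tau_T}(G,F)$. By Lemma 2.5, it follows that $K(G^T,F^T)\le K(G,F)$. Since $\tau_T\circ G^{-1}\to G^{-1}$ in $L_2(0,1)$ as $T\to\infty$, the choice $H=G^T$ in the definition of $I_2$ shows that $I_2(G^{-1})\le K(G,F)$.

Conversely, let $v\in\mathcal V(F)$ be bounded. Then $v\in\mathcal V(F^T)$, and Lemma 2.5 gives, for every $H$,

$$K(H,F^T)\ge\int\log v\,dH-\log\int v\,dF^T.$$

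As $T\to\infty$, we have $\int v\,dF^T=E\,v(\tau_T(X_1))\to\int v\,dF$ by bounded convergence, because $\tau_T(X_1)=X_1$ for large $T$. Using (2.1), we obtain

$$I_2(G^{-1})\ge\sup_{\delta>0}\ \inf_{\|H^{-1}-G^{-1}\|_2<\delta}\int\log v\,dH-\log\int v\,dF=L_v(G,F).$$

This inequality extends to every $v\in\mathcal V(F)$ by applying it to $\min(v,M)$ and letting $M\uparrow\infty$. Lemma 2.5 now yields $I_2(G^{-1})\ge K(G,F)$. □

## 3 Appendix

**Definition 3.1** *A function $I$ from a metric space to $[0,+\infty]$ is a good rate function if all the sets $\{I\le c\}$, $c\in\mathbb R$, are compact. Random elements $Y_n$ of this space satisfy an LDP with rate function $I$ if, for every open set $O$ and every closed set $U$,*

$$\liminf_{n\to\infty}\frac1n\log P(Y_n\in O)\ge-\inf_OI,\qquad\limsup_{n\to\infty}\frac1n\log P(Y_n\in U)\le-\inf_UI.$$

Note that $F_n^{-1}$ is a random element of $\mathcal M_2(\mathbb R)$, being a continuous function of $(X_1,\dots,X_n)$. The next result is needed for Corollary 2.3 only.

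**Proposition 3.2 (Contraction principle; [5], Theorem 4.2.1)** *If $Y_n$ satisfies an LDP with good rate function $I$ and $\Phi$ is a continuous map into another metric space, then $\Phi(Y_n)$ satisfies an LDP with good rate function $z\mapsto\inf\{I(y):\Phi(y)=z\}$.*

Apart from basic integration theory and the strong law of large numbers, the proof of Theorem 2.1 relies on the following facts.

- *Outer regularity.* For a probability measure on $\mathbb R$, the mass of a Borel set is the infimum of the masses of the open sets which contain it ([11], Theorem 2.18).
- *Helly's theorem.* A uniformly bounded sequence of nondecreasing functions on an interval has a pointwise convergent subsequence.
- *Glivenko–Cantelli theorem.* For an i.i.d. sample with law $G$, the empirical distribution function $F_n$ converges uniformly to $G$ almost surely. It follows that $F_n^{-1}\to G^{-1}$ at every continuity point of $G^{-1}$, hence a.e. ([13], Theorem 19.1 and Lemma 21.2).
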